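# The Limits of Line-by-Line Sizing of Transmission and Storage for Wind Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission lines for remote wind farms are often sized one at a time by a newsvendor formula. Qi, Liang and Shen (2015) showed that this adds at most one third to the cost for one farm with uniform output, two lines forming a profitable connection, and no storage. We determine how well any line-by-line method can do. We consider radial networks of depth at most $k\ge2$ with linear capacity costs, a fixed feed-in tariff, and bounded wind outputs of arbitrary joint law.

Without storage, a planner who knows all costs, the law of the uncurtailed flow on every line, and the covariance matrix of the farms can guarantee a cost ratio of exactly
$$1+\frac{k-1}{1+2\sqrt{k-1}}.$$
One equation per line attains this ratio. We also find the exact ratios for deterministic rules that see a line's curtailed inflow or its whole upstream network. These tend to $2$ and $e/(e-1)$. All three ratios equal $4/3$ at depth two, and $4/3$ remains attainable with lossy, capacitated storage at the junctions. If lossless storage may be built at every site and dispatch is coordinated, no deterministic rule based on a line's own inflow guarantees less than $k$.

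*Key words:* Wind Energy; Transmission Planning; Energy Storage; Newsvendor Networks; Worst-Case Analysis

## 1. Introduction

Wind energy from a remote farm crosses several lines before it reaches a load center. The best capacities of these lines depend on each other. Energy curtailed on one line needs no capacity on the next, and capacity is wasted if the energy it carries is curtailed later. Planners nevertheless have good reasons to size lines separately. Doing so needs little data, and it yields cost terms that fit into a location model.

Qi, Liang and Shen (2015), hereafter QLS, take this approach in their joint model of energy storage (ES) and transmission. They size each storage-free line by the newsvendor formula. Their Proposition EC.1 bounds the resulting cost ratio by $4/3$ for a single farm with uniform output and a profitable two-line connection. They also identify a property they call *curtailment-independence*: in the single-farm cases they analyze, the downstream line can be sized as if nothing had been curtailed upstream. They suggest using it to simplify the planning model.

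Collection networks can have many dependent farms, non-uniform outputs and more than two echelons. In that generality, the newsvendor formula can cost $k$ times the optimum at depth $k$. We ask how much of this loss a better formula can remove, and how much is forced by the information the formula uses.

We keep the radial topology, linear capacity costs and feed-in tariff (FIT) of QLS, and allow any bounded wind outputs. Our contributions are the following.

1. *We find the exact price of ignoring curtailment.* Without storage, the best guarantee available from the laws of the uncurtailed flows is $1+(k-1)/(1+2\sqrt{k-1})$. The rule that attains it uses only each line's own cost and flow law. The lower bound holds even for a central planner who has these data for all lines, together with the covariance matrix.
2. *We find the exact value of upstream information.* Without storage, the law of a line's curtailed inflow suffices for a ratio below $2$ at every depth. The whole upstream network suffices for a ratio below $e/(e-1)$. We give the optimal constants among deterministic rules for every $k$.
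3. *We show that the location of storage matters.* In the two-echelon architecture of QLS, with ES at the junctions, a formula for the farm lines guarantees $4/3$ for all bounded stationary wind, and this is best possible. With lossless ES allowed at every site and coordinated dispatch, inflow-based rules lose a factor of at least $k$. We do not have a matching upper bound for this last result.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat networks without and with storage. Section 6 compares the bounds, and Section 7 concludes. The proofs are in the e-companion.

## 2. Literature Review

Sizing a line by a quantile of its flow appears in QLS and, for unconstrained flows on a continental grid, in Rodríguez et al. (2014). Without storage, our problem is a newsvendor network (Van Mieghem and Rudi 2002). More specifically, it is a one-period assemble-to-order problem in which lines are components and farms are products. Lu and Song (2005) compare component-based and order-based optimization in assemble-to-order systems.

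The closest work is DeValve, Pekeč and Wei (2020). They use duality to give a tight guarantee for a newsvendor decomposition, with a factor that grows with the number of components per product. They also give a 1.8-approximation for the integer problem by rounding a linear program that uses the joint demand law. We follow them in certifying a decomposed solution by dual prices. Our lower bounds concern all rules with given information, rather than a particular heuristic.

Our rules are also related to cost balancing (Levi et al. 2007), which a working paper of DeValve applies to assemble-to-order networks. We have not been able to consult that paper, and we claim no priority for the order $\sqrt k$ of an upper bound by itself. Our contribution is the exact constants and the matching impossibility results.

Measuring information by a worst-case ratio goes back at least to Papadimitriou and Yannakakis (1993). Agrawal et al. (2012) study the related loss from assuming independence when only marginals are known. The constant in our Proposition 3 is the classical ski-rental constant (Karlin et al. 1994), and our lower bound there adapts the classical argument. The matching rule uses the water-filling idea of online primal-dual algorithms (Buchbinder and Naor 2009, Wang and Wong 2015). What is new in that proposition is that the constant holds on every tree and for every joint wind law.

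## 3. Model Settings

The network is a tree rooted at the load center. Every other site has one outgoing line, directed toward the root. Let $d_e$ be the number of lines from line $e$ to the root, counting $e$. The *depth* is $\max_e d_e$. Throughout, $k\ge2$ is a known bound on the depth.

Farm $i$ has a bounded random output $\mathbf w_i\ge0$ per period, which travels along the path $P_i$. Let $I_e$ be the set of farms that use line $e$. We normalize the FIT rate to one. A unit of capacity on $e$ then costs $\eta_e\ge0$ per period, which is the capacity cost index of QLS.

Without storage, capacities $C=(C_e)$ have the cost
$$v(C)=\sum_e\eta_eC_e+\mathbb E\min\Big\{\sum_i(1-z_i)\mathbf w_i:\ 0\le z_i\le 1,\ \sum_{i\in I_e}z_i\mathbf w_i\le C_e\ \ \forall e\Big\}.\tag{1}$$
Let $v^*=\min_C v(C)$. A method *guarantees* $\rho$ if its cost is at most $\rho v^*$ on every instance of depth at most $k$.

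Two flows are associated with line $e$. Its **pooled output** is $\mathbf x_e=\sum_{i\in I_e}\mathbf w_i$, which ignores curtailment. Its **inflow** $\mathbf u_e$ is the output of the farms at its upstream site plus $\sum_f\min\{\mathbf u_f,C_f\}$, summed over the lines $f$ that enter that site.

We compare three classes of deterministic methods.

- A **pooled-output planner** chooses all capacities from the tree, all cost indices, the law of each $\mathbf x_e$, and the means and covariance matrix of the farms.
- An **inflow rule** chooses $C_e$ from $\eta_e$, $d_e$ and the law of $\mathbf u_e$.
- An **upstream rule** chooses $C_e$ from $\eta_e$, $d_e$ and everything behind $e$: the subtree, its cost indices, and the joint law of its farms.

Every inflow rule is an upstream rule. For a given layout, the myopic sizing of QLS is an upstream rule. Its curtailment-independent simplification is also a pooled-output planner.

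## 4. Model without Storage

### 4.1. A Common Construction

The newsvendor rule takes the least $C_e\ge0$ with $\mathbb P(\mathbf x_e>C_e)\le\eta_e$, or does the same with $\mathbf u_e$. Consider one farm that produces $1$ with probability $\pi$ and $0$ otherwise. Place it behind $k$ lines, each with an index just below $\pi$. The rule builds every line in full and pays almost $k\pi$, whereas building nothing costs $\pi$. So the rule guarantees nothing below $k$.

To do better, we let each farm withdraw gradually as a notional congestion price rises. Fix $\rho>1$. A *schedule* is a possibly random continuous function $y_{ie}:[0,1/\rho]\to[0,1]$ that decreases strictly while it is positive and vanishes at $1/\rho$. It gives the fraction of farm $i$'s output admitted to line $e$ at each price. Define
$$\lambda_e(C)=\min\Big\{\lambda:\sum_{i\in I_e}\mathbf w_iy_{ie}(\lambda)\le C\Big\},\qquad C_e=\min\{C\ge0:\mathbb E\lambda_e(C)\le\eta_e\}.\tag{2}$$
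We write $\boldsymbol\lambda_e=\lambda_e(C_e)$ and $\mathbf y_{ie}=y_{ie}(\boldsymbol\lambda_e)$. Let $\mathbf y_{ie}^-$ be the admitted fraction on the preceding line of $P_i$, with $\mathbf y_{ie}^-=1$ on the first line. The three optimal rules differ only in their schedules and in the value of $\rho$.

### 4.2. Sizing from Pooled Outputs

Give every farm the schedule
$$g(\lambda)=\frac{1-\rho\lambda}{1-\lambda}.$$
Then (2) becomes
$$C_e=\min\Big\{C\ge0:\ \mathbb E\Big[\frac{\mathbf x_e-C}{\rho\,\mathbf x_e-C}\,;\ \mathbf x_e>C\Big]\le\eta_e\Big\}.\tag{3}$$
Setting $\rho=1$ in (3) would recover the newsvendor rule.

**PROPOSITION 1.** *Suppose there is no storage, and let*
$$\rho_k^{P}=1+\frac{k-1}{1+2\sqrt{k-1}}.$$

*(i) Rule (3) with $\rho=\rho_k^P$ guarantees $\rho_k^P$.*

*(ii) No pooled-output planner guarantees less. This remains true if the planner may randomize, and if the lines entering the load center are afterwards resized with complete information.*

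The difficulty is that flow laws do not reveal whether the peaks on successive lines consist of the same energy. If they do, one curtailment removes them all. If they do not, each peak must be curtailed separately, and it is better to build. The proof constructs branches of both kinds with identical flow laws and covariances, and mixes them in one network.

Part (i) does not use the tree structure. It extends to divisible one-period assemble-to-order systems, as noted in Subsection EC.2.1.

### 4.3. Sizing from Curtailed Inflows

Now work downstream from the farms and apply (3) with $\mathbf u_e$ in place of $\mathbf x_e$. This is construction (2) with the schedules $\mathbf y_{ie}^-\,g(\lambda)$. To state its guarantee, define
$$U_1(\rho)=1,\qquad U_{j+1}(\rho)=U_j(\rho)+\Big(\sqrt\rho-\sqrt{(\rho-1)U_j(\rho)}\Big)^2.\tag{4}$$

**PROPOSITION 2.** *Suppose there is no storage. The equation $U_k(\rho)=\rho$ has a unique root $\rho_k^I>1$. It satisfies $\rho_k^I<2$ and $\rho_k^I\to2$ as $k\to\infty$.*

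*(i) Rule (3), applied to inflows with $\rho=\rho_k^I$, guarantees $\rho_k^I$.*

*(ii) No inflow rule guarantees less.*

Under this rule, a peak that persists along a path is trimmed on every line it crosses. The capacity wasted on it therefore stays bounded as the path grows.

### 4.4. Sizing from the Upstream Network

An upstream rule can also track how much congestion each farm's energy has already met. We use the schedules
$$y_{ie}(\lambda)=\frac{(\mathbf y_{ie}^--\rho\lambda)^+}{1-\lambda}.\tag{5}$$

**PROPOSITION 3.** *Suppose there is no storage, and let $\rho_k^U=1/\big(1-(1-1/k)^k\big)$.*

*(i) Construction (2) with schedules (5) and $\rho=\rho_k^U$ is an upstream rule that guarantees $\rho_k^U$.*

*(ii) No upstream rule guarantees less.*

## 5. Model with Storage

Wind is now a bounded stationary process, with arbitrary dependence across farms and periods. An ES system has capacity $S$ and charge and discharge efficiencies $\alpha,\beta\in(0,1]$. The cost of a design is its investment per period plus the upper limit of its expected average undelivered energy under the best dispatch. The *deliver-first* policy of QLS sends as much as the outgoing line permits and stores as much of the surplus as fits.

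### 5.1. Storage at the Junctions

In the architecture of QLS, each farm sits at a junction or has its own storage-free line to one. Each junction has a line to the load center and may have ES. We allow arbitrary nonnegative fixed costs and ES costs.

**PROPOSITION 4.** *Take any design in this architecture. Replace each farm-line capacity by the value (3) with $\rho=4/3$, and leave the rest of the design unchanged. The cost grows by a factor of at most $4/3$.*

*Hence sizing the farm lines by (3), and optimizing the layout, the ES systems and the junction lines, costs at most $4/3$ times the joint optimum. No method of sizing the farm lines from the three classes of Section 3 guarantees less.*

The capacity of every candidate farm line can thus be computed in advance from its cost index and the farm's marginal law.

### 5.2. Storage at Every Site

Suppose now that lossless ES can be built at any site for $r>0$ per unit of capacity per period, with no fixed cost. An inflow rule chooses both $C_e$ and the storage $S_e$ at the upstream end of $e$. It sees $\eta_e$, $d_e$, $r$ and the law of the entire inflow *process*.

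That process is the steady state of deliver-first operation upstream, obtained as the monotone limit of starting empty in the remote past. The finished design, like the optimal one, may be dispatched in any coordinated way.

**PROPOSITION 5.** *In this setting, no inflow rule guarantees a ratio below $k$.*

Storage at the farms can relieve different echelons at different times. A rule that sees only its own inflow cannot rely on this, and it pays for the same protection once per echelon.

## 6. Numerical Results and Insights

**Table 1.** Worst-case cost ratios at depth at most $k$.

| Method | $k=2$ | $3$ | $5$ | $10$ | Large $k$ |
|---|---|---|---|---|---|
| Newsvendor rule (lower bound) | 2 | 3 | 5 | 10 | $k$ |
| Best pooled-output planner | 4/3 | 1.52 | 1.80 | 2.29 | $\sim\sqrt k/2$ |
| Best inflow rule | 4/3 | 1.47 | 1.61 | 1.76 | $\to2$ |
| Best upstream rule | 4/3 | 1.42 | 1.49 | 1.54 | $\to e/(e-1)$ |
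| Inflow rules, ES at every site (lower bound) | 2 | 3 | 5 | 10 | $k$ |

At depth two, the three kinds of information have the same worst-case value. In this sense, ignoring curtailment costs nothing in a two-echelon network without storage, provided that (3) replaces the newsvendor formula. In deep networks it costs an unbounded factor, and covariance data do not reduce that factor.

Formula (3) gives up some performance on easy instances in exchange for its guarantee. For output uniform on $[0,1]$ and $\rho=4/3$, a positive capacity solves
$$\eta=\frac34(1-C)-\frac{3C}{16}\ln\frac{4-3C}{C}.$$
At $\eta\approx0.224$, this gives a farm line of capacity $0.5$, against the newsvendor capacity $0.776$. Suppose the junction line is then sized optimally.

- If the junction line is free, the cost ratio is $1.19$ for (3) and $1.00$ for the newsvendor rule.
- If its index is $1-\eta$, the ratios are $1.17$ and $1.30$.

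Our lower bounds use highly intermittent outputs. They limit what can be promised without distributional assumptions, and they do not predict errors for typical wind.

## 7. Conclusion

We have determined the best guarantees of three classes of sizing methods on radial networks without storage, at every depth. Their common value $4/3$ at depth two extends to the junction-storage architecture of QLS. When storage may be built at every site, inflow rules lose their constant guarantee.

Two questions remain open in that last setting: whether an inflow rule attains the ratio $k$, and whether an upstream rule attains a ratio independent of $k$.

## References

Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2012. Price of correlations in stochastic optimization. *Operations Research* **60**(1).

Buchbinder, N., J. Naor. 2009. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science* **3**(2–3).

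DeValve, L. Cost balancing for general inventory/fulfillment networks with applications to ATO and multi-item e-retail problems. Working paper (cited from memory).

DeValve, L., S. Pekeč, Y. Wei. 2020. A primal-dual approach to analyzing ATO systems. *Management Science* **66**(11).

Karlin, A.R., M.S. Manasse, L.A. McGeoch, S. Owicki. 1994. Competitive randomized algorithms for nonuniform problems. *Algorithmica* **11**(6).

Levi, R., M. Pál, R.O. Roundy, D.B. Shmoys. 2007. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research* **32**(2).

Lu, Y., J.-S. Song. 2005. Order-based cost optimization in assemble-to-order systems. *Operations Research* **53**(1).

Papadimitriou, C.H., M. Yannakakis. 1993. Linear programming without the matrix. *Proceedings of STOC*.

Qi, W., Y. Liang, Z.-J.M. Shen. 2015. Joint planning of energy storage and transmission for wind energy generation. *Operations Research* **63**(6).

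Rodríguez, R.A., S. Becker, G.B. Andresen, D. Heide, M. Greiner. 2014. Transmission needs across a fully renewable European power system. *Renewable Energy* **63**.

Van Mieghem, J.A., N. Rudi. 2002. Newsvendor networks: Inventory management and capacity investment with discretionary activities. *Manufacturing & Service Operations Management* **4**(4).

Wang, Y., S.C.-W. Wong. 2015. Two-sided online bipartite matching and vertex cover: Beating the greedy algorithm. *Proceedings of ICALP*.

---

# E-Companion

## EC.1. Preliminaries

The first lemma reduces the upper bounds of Section 4 to inequalities along a single path.

**LEMMA EC.1.** *For any schedules, construction (2) is well defined, and*
$$\mathbb E\boldsymbol\lambda_e\le\eta_e,\qquad \eta_eC_e=\mathbb E\Big[\boldsymbol\lambda_e\sum_{i\in I_e}\mathbf y_{ie}\mathbf w_i\Big].\tag{EC.1}$$
*Moreover, $v(C)\le\rho v^*$ if, for every farm $i$ and every outcome,*
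$$\Gamma_i:=\sum_{e\in P_i}\boldsymbol\lambda_e\mathbf y_{ie}+1-\min_{e\in P_i}\mathbf y_{ie}\ \le\ \rho\min\Big\{1,\sum_{e\in P_i}\boldsymbol\lambda_e\Big\}.\tag{EC.2}$$

*Proof.* The function $F(\lambda)=\sum_{i\in I_e}\mathbf w_iy_{ie}(\lambda)$ is continuous and decreases strictly until it reaches zero. So $\lambda_e(C)$ is continuous and nonincreasing in $C$, and
$$F(\lambda_e(C))=\min\{F(0),C\}.\tag{EC.3}$$
By bounded convergence, $\mathbb E\lambda_e(C)$ is continuous. It vanishes for large $C$. Thus $C_e$ exists, and $\mathbb E\boldsymbol\lambda_e=\eta_e$ whenever $C_e>0$. Also $F(\boldsymbol\lambda_e)=C_e$ whenever $\boldsymbol\lambda_e>0$. This proves (EC.1).

The fractions $z_i=\min_{e\in P_i}\mathbf y_{ie}$ are feasible in (1). Together with (EC.1), this gives $v(C)\le\sum_i\mathbb E[\mathbf w_i\Gamma_i]$.

Now take any capacities $C'$, with optimal fractions $z'$ in (1), and put $\Lambda_i=\sum_{e\in P_i}\boldsymbol\lambda_e$. Since $\eta_eC_e'\ge\mathbb E[\boldsymbol\lambda_e\sum_{i\in I_e}z_i'\mathbf w_i]$, we have
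$$v(C')\ge\sum_i\mathbb E\big[\mathbf w_i(z_i'\Lambda_i+1-z_i')\big]\ge\sum_i\mathbb E\big[\mathbf w_i\min\{1,\Lambda_i\}\big].$$
Comparing the two bounds proves the lemma. □

When checking (EC.2), we fix a farm and an outcome. We number the lines of the path $1,\dots,n$ from the farm, where $n\le k$, and write $\lambda_j$, $y_j$ and $\Gamma$. We will use the identity
$$\lambda g(\lambda)+1-g(\lambda)=\rho\lambda.\tag{EC.4}$$

**LEMMA EC.2.** *For $1\le U\le\rho/(\rho-1)$,*
$$H_\rho(U):=1+\max_{0\le\lambda\le1/\rho}g(\lambda)(\lambda+U-1)=1+\big(\sqrt{\rho U}-\sqrt{\rho-1}\big)^2=U+\big(\sqrt\rho-\sqrt{(\rho-1)U}\big)^2.$$
*In particular, $\max_\lambda\lambda g(\lambda)=(\sqrt\rho-\sqrt{\rho-1})^2$.*

*Proof.* Put $t=1-\lambda\in[(\rho-1)/\rho,1]$. Then
$$1+g(\lambda)(\lambda+U-1)=\rho+\rho U-\rho t-(\rho-1)U/t.$$
The maximum is at $t=\sqrt{(\rho-1)U/\rho}$, which lies in the permitted interval. Substitution gives both formulas. □

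## EC.2. Proofs

### EC.2.1. Proof of Proposition 1(i)

Let $s=\sqrt{k-1}$. Then $\rho=(1+s)^2/(1+2s)$ and $\rho-1=s^2/(1+2s)$. Lemma EC.2 gives $\lambda g(\lambda)\le1/(1+2s)$.

Here $y_j=g(\lambda_j)$. By (EC.4),
$$\Gamma\le\sum_j(\lambda_jy_j+1-y_j)=\rho\sum_j\lambda_j.$$
If $j^*$ minimizes $y_j$, then also
$$\Gamma=\rho\lambda_{j^*}+\sum_{j\ne j^*}\lambda_jg(\lambda_j)\le1+\frac{k-1}{1+2s}=\rho.$$
So (EC.2) holds. □

*Remark.* Suppose product $i$ has demand $\mathbf w_i$ and shortage cost $p_i>0$, and needs $a_{ei}>0$ units of each of at most $k$ divisible resources $e$. In (2), replace $\mathbf w_i$ by $a_{ei}\mathbf w_i$ and use the schedule $g(\min\{a_{ei}\lambda/p_i,1/\rho\})$. Let $\lambda$ range until all these schedules vanish. Lemma EC.1 then holds with weights $p_i\mathbf w_i$ and path prices $a_{ei}\boldsymbol\lambda_e/p_i$. Truncating these prices at $1/\rho$ does not change $\Gamma_i$, so the guarantee $\rho_k^P$ holds again.

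### EC.2.2. Proof of Proposition 1(ii)

Let $m=k-1$. Fix integers $M\ge2$ and $a,b\ge1$, and put $N=a+b$ and $\gamma=b/N$. Let $\varepsilon>0$ be small.

**The network.** A *branch* has $m$ levels of lines. Level $m$ is a single line. Each line of level $\ell\ge2$ is fed by $M^2$ lines of level $\ell-1$, and each line of level 1 serves one farm. A branch thus has $N_\ell=M^{2(m-\ell)}$ lines of level $\ell$.

Join $N$ branches at one junction, and connect it to the load center by a trunk line. The depth is $k$. The cost indices are
$$\eta_e=\frac{\gamma\varepsilon}{M^\ell N_\ell}\ \text{ at level }\ell,\qquad \eta_{\rm trunk}=\frac{\varepsilon}{M^m}.$$

**Gusts.** For $J\subseteq\{1,\dots,m\}$, let $h_\ell=M^\ell$ if $\ell\in J$, and $h_\ell=M^{\ell-1}$ otherwise. A *$J$-gust* in a branch is generated as follows. The level-$m$ line is active. Each active line of level $\ell\ge2$ activates a uniformly random set of $h_\ell/h_{\ell-1}\in\{1,M,M^2\}$ of its feeders, independently of all other choices. Farms on active lines produce $h_1$, and the others produce nothing.

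Every active line of level $\ell$ then has pooled output $h_\ell$. Define the *mass* of a gust as its probability times $h_m$. By symmetry, a gust of mass $\mu$ contributes $\mu/(h_\ell N_\ell)$ to the probability that a given level-$\ell$ line has pooled output $h_\ell$.

**The wind.** Choose a set $A$ of $a$ branches, and let $B$ be the remaining $b$ branches. The following events are mutually exclusive. Branches not mentioned in an event produce nothing.

1. A *storm* has probability $\varepsilon M^{-m}$. In it, every branch of $A$ has a $\{1,\dots,m\}$-gust. Each of these gusts has mass $\varepsilon$.
2. For each branch of $B$ and each level $\ell$, that branch alone has an $\{\ell\}$-gust of mass $\varepsilon$.
3. For each pair of branches not both in $A$, both have $\emptyset$-gusts, with probability $\varepsilon M^{2-m}$. Each of the two gusts has mass $\varepsilon M$.
4. For each branch of $A$, that branch alone has an $\emptyset$-gust of mass $(m-1)\varepsilon+(a-1)\varepsilon M$.

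For small $\varepsilon$ the probabilities sum to less than one. Otherwise there is no wind.

**The planner's data do not depend on $A$.** Fix a branch and a level $\ell$. Whether the branch is in $A$ or in $B$, its gusts with $h_\ell=M^\ell$ have total mass $\varepsilon$. Its gusts with $h_\ell=M^{\ell-1}$ have total mass $(m-1)\varepsilon+(N-1)\varepsilon M$. So the law of $\mathbf x_e$ on each branch line does not depend on $A$, and neither do the farm means. The law on the trunk does not depend on $A$ either, because changing $A$ only permutes the branches.

The joint wind law is invariant under the automorphisms of each branch separately. For two farms in one branch, $\mathbb E[\mathbf w_i\mathbf w_{i'}]$ therefore depends only on the level of their first common line. These $m$ numbers are determined successively by $\mathbb E\mathbf x_e^2$ at levels $1,\dots,m$, so they do not depend on $A$.

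For two different branches, the expected product of their total outputs is $\varepsilon M^m$. It comes from event 1 if both are in $A$, and from event 3 otherwise. By invariance, $\mathbb E[\mathbf w_i\mathbf w_{i'}]=\varepsilon M^m/N_1^2$ for all farms in different branches. Hence the covariance matrix does not depend on $A$.

**An informed design.** Give the level-$\ell$ lines capacity $M^{\ell-1}$ in $A$ and $M^\ell$ in $B$. Give the trunk capacity $M^m\ge2M^{m-1}$. This design delivers everything outside the storm, whose expected energy is $a\varepsilon$. For every $A$, therefore,
$$v^*\le\varepsilon\,\big(a+bm\gamma+am\gamma/M+1\big).\tag{EC.5}$$

**The planner's cost.** Fix the capacities of the branch lines. Let $\bar y_{j\ell}$ be the average of $\min\{C_e/M^\ell,1\}$ over the level-$\ell$ lines of branch $j$. These lines cost at least $\gamma\varepsilon\bar y_{j\ell}$.

The loss in any outcome is at least $\sum_e(\mathbf x_e-C_e)^+$ over these lines, since they serve disjoint sets of farms. So if $j\in B$, its $\{\ell\}$-gust contributes an expected loss of at least $\varepsilon(1-\bar y_{j\ell})$.

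For any trunk capacity $C$, the trunk cost and the storm loss add up to at least
$$\varepsilon M^{-m}\big(C+(aM^m-C)^+\big)\ge a\varepsilon.$$
Because the events are disjoint,
$$\frac v\varepsilon\ge a+\gamma\sum_{j,\ell}\bar y_{j\ell}+\sum_{j\in B}\sum_\ell(1-\bar y_{j\ell}).$$

Now choose $A$ uniformly among the sets of size $a$. The $\bar y_{j\ell}$ are independent of $A$, even for a randomized planner. Each branch is in $B$ with probability $\gamma$. The terms in $\bar y$ therefore cancel in expectation, and some $A$ gives an expected cost of at least $\varepsilon(a+bm)$.

By (EC.5), the ratio on that instance is at least
$$\frac{1-\gamma+m\gamma}{1-\gamma+m\gamma^2+m/M+1/N}.$$
Let $M,N\to\infty$ with $\gamma\to1/(1+s)$, where $s=\sqrt m$. The numerator tends to $s$ and the denominator to $s(1+2s)/(1+s)^2$. The ratio tends to $\rho_k^P$. □

### EC.2.3. Proof of Proposition 2

**The constant.** By Lemma EC.2, $H_\rho$ is strictly increasing on $[1,\rho/(\rho-1)]$. It satisfies $H_\rho(U)\ge U$, with equality only at the right endpoint. Thus $U_{j+1}=H_\rho(U_j)$, and $U_j$ increases strictly to $\rho/(\rho-1)$.

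We can write
$$H_\rho(U)=1+\max_{0\le\lambda<1}\frac{(1-\rho\lambda)^+}{1-\lambda}(\lambda+U-1).$$
For $U\ge1$, this expression is nonincreasing in $\rho$ and nondecreasing in $U$. So the continuous function $U_k(\rho)$ is nonincreasing.

It tends to $k$ as $\rho\downarrow1$, and $U_k(2)<2$. Hence there is a unique root $\rho_k^I$, and it lies in $(1,2)$. For fixed $\rho\in(1,2)$ we have $U_k(\rho)\to\rho/(\rho-1)>\rho$. Therefore $\rho_k^I\to2$.

**Part (i).** Use the schedules $\mathbf y_{ie}^-g(\lambda)$. By (EC.3) and induction from the farms, $\sum_{i\in I_e}\mathbf y_{ie}^-\mathbf w_i=\mathbf u_e$. So (2) is indeed rule (3) applied to $\mathbf u_e$.

Along a path, $y_0=1$ and $y_j=y_{j-1}g(\lambda_j)$. By (EC.4),
$$\Gamma=\sum_j(\lambda_jy_j+y_{j-1}-y_j)=\rho\sum_jy_{j-1}\lambda_j\le\rho\sum_j\lambda_j.$$
Viewed as a function of the prices, $\Gamma$ satisfies $\Gamma(\lambda_n)=\rho\lambda_n\le1$ and
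$$\Gamma(\lambda_1,\dots,\lambda_n)=1+g(\lambda_1)\big(\lambda_1+\Gamma(\lambda_2,\dots,\lambda_n)-1\big).$$
Induction gives $\Gamma\le U_n\le U_k=\rho$. So (EC.2) holds.

**Part (ii).** Suppose an inflow rule guarantees $\rho$. We may assume $\rho>1$. Put $\pi=1/(2k)$.

Consider a line at position $d\le k$ with index $\lambda\pi$, where $0\le\lambda\le1/\rho$. Suppose its inflow is $h>0$ with probability $\pi$ and zero otherwise. The rule sees the same data on a test instance with one such farm, this line, and $d-1$ free lines after it. The optimum of the test instance is at most $\lambda\pi h$. So $y=\min\{C/h,1\}$ must satisfy $\lambda y+1-y\le\rho\lambda$, that is,
$$y\ge g(\lambda).\tag{EC.6}$$

Now place a farm that produces $1$ with probability $\pi$, and zero otherwise, behind $k$ lines. For $j<k$, let $\lambda_j$ attain the maximum in $H_\rho(U_{k-j})$, and set $\eta_j=\lambda_j\pi$. Set $\eta_k=\pi$.

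Let $y_j=\min\{1,C_1,\dots,C_j\}$. By (EC.6), $y_j\ge g(\lambda_1)\cdots g(\lambda_j)$ for $j<k$. Hence
$$\frac{v(C)}\pi\ge\sum_{j<k}\lambda_jy_j+y_k+(1-y_k)\ge1+\sum_{j<k}\lambda_j\,g(\lambda_1)\cdots g(\lambda_j)=U_k(\rho).$$
The last equality follows by unrolling $U_{k-j+1}-1=g(\lambda_j)(\lambda_j+U_{k-j}-1)$. Building nothing costs $\pi$, so $U_k(\rho)\le\rho$. This gives $\rho\ge\rho_k^I$. □

### EC.2.4. Proof of Proposition 3

**Part (i).** By induction, the fractions $\mathbf y_{ie}^-$ are determined by the data and the wind behind $e$. So the construction is an upstream rule.

Along a path, put $y_0=1$ and $\lambda_j'=\min\{\lambda_j,y_{j-1}/\rho\}$. By (5),
$$(1-\lambda_j')y_j=y_{j-1}-\rho\lambda_j',\qquad \lambda_jy_j=\lambda_j'y_j,\qquad 0\le y_j\le y_{j-1}.$$
Summing over $j$ gives $\Gamma=\rho\sum_j\lambda_j'\le\rho\sum_j\lambda_j$.

The first identity can also be written as $(1-\lambda_j')(\rho-y_j)=\rho-y_{j-1}$. Therefore
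$$\prod_{j=1}^n(1-\lambda_j')=\frac{\rho-1}{\rho-y_n}\ge1-\frac1\rho=\Big(1-\frac1k\Big)^k.$$
Pad the product with ones to $k$ factors. By the inequality of arithmetic and geometric means, it is at most $(1-\sum_j\lambda_j'/k)^k$. Hence $\sum_j\lambda_j'\le1$ and $\Gamma\le\rho$. So (EC.2) holds.

**Part (ii).** Suppose an upstream rule guarantees $\rho$. Use the farm and the $k$-line path of the previous proof, with $\eta_j=\pi/k$ for $j<k$ and $\eta_k=\pi$. Define
$$y_j=\min\{1,C_1,\dots,C_j\},\qquad Q_n=\rho-1+\frac1k\sum_{j\le n}(\rho-y_j).$$

For $1\le n<k$, make all lines after the $n$th free. This does not change $C_1,\dots,C_n$, and the optimum becomes at most $n\pi/k$. So
$$\frac1k\sum_{j\le n}y_j+1-y_n\le\frac{\rho n}k.$$
This says that $\rho-y_n\le Q_n$. Since $\rho-y_n=k(Q_n-Q_{n-1})$, we obtain $Q_{n-1}\ge(1-1/k)Q_n$.

On the original instance, comparison with building nothing gives $\frac1k\sum_{j<k}y_j+1\le\rho$. Equivalently, $Q_{k-1}\ge(1-1/k)\rho$. Combining these inequalities,
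$$\rho-1=Q_0\ge(1-1/k)^k\rho,$$
which is $\rho\ge\rho_k^U$. □

### EC.2.5. Proof of Proposition 4

**One junction.** Fix its line capacity $C$, its storage capacity $S$, and inflows $u_1,\dots,u_T$. Storage starts empty. Let $D_t$ be the cumulative delivery and $s_t$ the storage level, and put $G_t=D_t+\beta s_t$. Define $\psi(u)=u-(1-\alpha\beta)(u-C)^+$. Every dispatch satisfies
$$D_t\le\min\{D_{t-1}+C,\ G_{t-1}+u_t\},\qquad G_t\le\min\{G_{t-1}+\psi(u_t),\ D_t+\beta S\}.$$
The bound with $\psi$ holds because at most $\min\{u_t,C\}$ is sent directly, and charged energy adds only the fraction $\alpha\beta$ to $G_t$.

Deliver-first attains equality in both bounds. The right sides are monotone in $D$, $G$ and $u$. So deliver-first is optimal on every sample path, and the farms should forward all that their lines can carry.

The function $\psi$ is nondecreasing and 1-Lipschitz. The recursion therefore shows that raising one $u_t$ by $\delta$ raises the optimal $D_T$ by an amount in $[0,\delta]$. Hence the undelivered energy $L_T(u)=\sum_tu_t-D_T$ satisfies
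$$L_T(u)\le L_T(\max\{u,u'\})\le L_T(u')+\sum_t(u_t-u_t')^+.\tag{EC.7}$$

**Replacing the farm lines.** Let $C_i'$ and $C_i$ be the old and new capacities, and put $c_i'=\eta_iC_i'+\mathbb E(\mathbf w_i-C_i')^+$. The old design costs at least $\sum_ic_i'$. Note that
$$(w-C_i)^++\big(\min\{w,C_i\}-\min\{w,C_i'\}\big)^+=\big(w-\min\{C_i,C_i'\}\big)^+.$$
By (EC.7) and stationarity, the replacement raises the cost by at most $\sum_i(c_i-c_i')$, where
$$c_i=\eta_iC_i+\mathbb E\big(\mathbf w_i-\min\{C_i,C_i'\}\big)^+.$$
It suffices to show that $c_i\le\frac43c_i'$.

Let $\boldsymbol\lambda$ be the price on the line of farm $i$. Put $\mathbf y=g(\boldsymbol\lambda)$ and $\mathbf z=\min\{1,C_i'/\mathbf w_i\}$, with $\mathbf z=1$ if $\mathbf w_i=0$. By (EC.1) and (EC.3),
$$c_i=\mathbb E\big[\mathbf w_i(\boldsymbol\lambda\mathbf y+1-\min\{\mathbf y,\mathbf z\})\big],\qquad c_i'\ge\mathbb E\big[\mathbf w_i(\boldsymbol\lambda\mathbf z+1-\mathbf z)\big].$$
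For $y=g(\lambda)$ and $z\in[0,1]$, we claim that
$$\lambda y+1-\min\{y,z\}\le\tfrac43(\lambda z+1-z).$$
The left side is convex in $z$ and the right side is affine, so it is enough to check the endpoints. At $z=1$ the claim is (EC.4). At $z=0$ it says $\lambda g(\lambda)\le1/3$, which is Lemma EC.2 with $\rho=4/3$.

**Tightness.** We have $\rho_2^P=\rho_2^I=\rho_2^U=4/3$. For $k=2$, the instances in the three lower-bound proofs have the QLS architecture. Their cost estimates hold for every capacity of the line entering the load center. Offering only that layout and making ES prohibitively expensive proves the last statement. □

### EC.2.6. Proof of Proposition 5

Suppose an inflow rule guarantees some $\rho\le k$. Fix an integer $M\ge2$.

**The instance.** Take one branch as in Subsection EC.2.2, now with $k$ levels, ending at the load center. A level-$\ell$ line has $n_\ell=M^{2(\ell-1)}$ farms behind it. There are $n=n_k$ farms and $n/n_\ell$ lines of level $\ell$. Put
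$$T_\ell=M^{\ell-1},\qquad K=kn(M+2k).$$

The wind repeats a fixed cycle, with a uniformly random phase to make it stationary. For each line $e$, say of level $\ell$, the cycle contains two episodes in which only the farms behind $e$ produce, all equally:

- a *gust* of $T_\ell$ periods with total output $M^\ell$ per period, during which each of these farms produces energy $M$;
- a *plateau* of $K+1$ periods with total output $2M^{\ell-1}$ per period.

The episodes do not overlap, and each is followed by $nM$ calm periods. Let $L$ be the length of the cycle. Choose $r>0$ so that $rkM^{k+1}KL\le1$, and set $\eta_e=rT_\ell$ at level $\ell$.

We will use the following conservation bound. Suppose energy $W$ is generated behind a line of capacity $C$ during $T$ consecutive periods of each cycle, and the total storage behind that line is $S$. Then every dispatch has
$$\text{loss per cycle}\ \ge\ W-CT-S.\tag{EC.8}$$

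**A coordinated design.** Build storage $M$ at each farm and capacity $2M^{\ell-1}$ on each level-$\ell$ line.

A level-$\ell$ plateau puts $2M^{2j-\ell-1}\le2M^{j-1}$ on the lines of level $j\le\ell$ that it uses. It also fits on all later lines. So plateaus are delivered at once. Each gust is stored at the farms and released at total rate one during the following calm. Nothing is lost, and therefore
$$v^*\le rnM+\sum_{\ell=1}^k\frac n{n_\ell}\,rT_\ell\cdot2M^{\ell-1}=rn(M+2k).\tag{EC.9}$$

**Every gust reaches its line.** By (EC.9), the rule's design costs at most $rK$. So its total storage is at most $K$, every $C_e$ is at most $K$, and its average loss per cycle is at most $rKL\le1$. Applying (EC.8) to the plateau of a level-$\ell$ line gives
$$C_e\ge2M^{\ell-1}-1\ge M^{\ell-1}.$$

During the gust of a level-$\ell$ line $e$, each line of level $j<\ell$ behind $e$ has pooled output $M^{2j-\ell}\le M^{j-1}$. This is within its capacity. Under deliver-first, a line forwards at least the minimum of its inflow and its capacity. By induction on $j$, we get $\mathbf u_e\ge M^\ell$ throughout this gust. The process $\mathbf u_e$ has period $L$ and is bounded by $M^2K$.

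**Every line pays for its gust.** Form a test instance with a single farm whose output is $\mathbf u_e$, a line of index $\eta_e$, and $d_e-1$ free lines after it. The rule sees the same data at the first line, so it again chooses $(C_e,S_e)$.

Building capacity $M^2K$ on every line shows that the optimum of the test instance is at most $rM^{k+1}K$. The rule's average loss per cycle there is thus at most $krM^{k+1}KL\le1$. By (EC.8),
$$C_eT_\ell+S_e\ge M^\ell T_\ell-1=Mn_\ell-1.$$
Hence $\eta_eC_e+rS_e\ge r(M-1)n_\ell$.

Summing over all lines of the original instance, the rule invests at least $krn(M-1)$. By (EC.9),
$$\rho\ge\frac{k(M-1)}{M+2k}.$$
Letting $M\to\infty$ gives $\rho\ge k$. □
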